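# A SHORT PROOF OF THE CANONICAL REPRESENTATION OF WORKLOAD FOR OPEN PROCESSING NETWORKS

Claude

*Autonomous unpublished manuscript*

Harrison proposed a canonical workload matrix $M$ for an open processing network, built from basic optimal solutions of the dual of a static planning problem. His main theorem says that three properties of a pair of inventory vectors are equivalent: they communicate in the fluid model, they differ by a reversible displacement, and they have the same image under $M$. This paper gives a short, self-contained proof whose main step is to minimize a sum of exponentials over a linear space. No duality theorem, separation theorem or theorem of the alternative is quoted. We make Harrison's heavy traffic assumption, that the optimal plan is unique and fully loads every server. For the statement about $M$ we also assume that the set of dual optima is bounded, a condition on which the original argument tacitly relies. Without it that statement can fail, and a rank condition tells exactly when it holds.

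## Contents

1. Introduction
2. The static planning problem and its dual
3. Reachability and communication in the balanced fluid model
4. A basis matrix for the Brownian model
5. Examples and the role of boundedness

References

**1. Introduction.** A Brownian network is a heavy traffic model of a controlled processing system. Its inventory process $Z$ and its control $Y$ are related by

$$Z(t)=q+X(t)+RY(t),\qquad t\ge 0, \tag{1.1}$$

where $X$ is an $m$-dimensional Brownian motion, $Z$ must stay nonnegative and $KY$ must be nondecreasing. Harrison and Van Mieghem [4] showed that the state of such a model matters only modulo the space of *reversible displacements*

$$\mathcal N=\{Ry: Ky=0\}. \tag{1.2}$$

One may therefore replace $Z$ by a workload process $MZ$, where the rows of $M$ are any basis for $\mathcal M=\mathcal N^\perp$.

Extending work of Laws [7] on dynamic routing, Harrison [3] proposed to choose those rows among the basic optimal solutions of a dual linear program. The choice is justified by Proposition 3 of [3], the main result of that paper. It asserts that two states $q$ and $q'$ communicate in an associated fluid model if and only if $q'-q\in\mathcal N$, and if and only if $Mq=Mq'$.

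*How much linear programming does this theorem require?* The proof in [3] uses the duality theorem, together with attainment of the dual optimum at an extreme point, for a family of perturbed arrival vectors. It then lets the perturbation shrink to separate binding from nonbinding constraints. Finally, it synchronizes and averages two fluid policies to produce a reversible displacement.

The proof given here omits all of these steps. If a displacement is impossible, then a certain sum of exponentials has a minimum, and the first-order condition at that minimum exhibits a dual optimum which forbids the displacement. The multipliers are exponentials, hence strictly positive, so they can always be normalized and no degenerate case arises. We use only compactness, the first-order condition for a minimum, and the fact that the row space of a matrix is the orthogonal complement of its null space. The whole argument consists of the observations (2.6) and (2.7) and the two proofs in Section 3.

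*Under what hypotheses is the theorem true?* The only numbered hypothesis for it in [3] is the heavy traffic condition, Assumption 1 below, although the dual feasible region is also called a polytope there. That region need not be bounded, and under Assumption 1 alone the assertion about $M$ is false (see Section 5). We prove that assertion when the set of dual *optima* is bounded, which is Assumption 2. This covers the literal reading of "polytope" and every example in [3]. It is also exactly the condition under which the reachability criterion used in the original proof is valid. The rest of the theorem is proved under Assumption 1 alone. Section 4 gives a necessary and sufficient rank condition for the assertion about $M$, so every case in which Harrison's statement is true is covered.

The closest later work is that of Bramson and Williams [2]. They derived a formula for the workload dimension, recognized that the validity of the canonical choice calls for further conditions, and supplied sufficient ones. We claim no priority for that observation or for the dimension count in Section 4. Harrison and Williams [6] carried the interpretation of reversible displacements and the dual construction of $M$ over to generalized Brownian networks. Those two papers are cited for their stated results; our step-by-step comparison of proofs is with [3] only.

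The individual devices used below are known. The constant-rate policy in Section 3 comes from [3]. Property (2.7) is the counterpart of a hypothesis that Harrison and Williams [5] describe as a no-arbitrage condition. Obtaining positive multipliers by minimizing exponentials is the method of Rogers [8] for constructing martingale measures, and a similar proof of Gordan's theorem appears in Section 2.2 of [1]. In finite dimensions the method yields Stiemke's theorem [9], and adjoining a scalar coordinate to handle a right-hand side is standard. What this paper contributes is the reduction of Harrison's theorem to one such minimization.

Two matters are not addressed: the convergence of stochastic networks to the model (1.1), and the nonnegativity of $M$. Everything below concerns first-order data only.

**2. The static planning problem and its dual.** We follow the notation of [3]. The network has $m$ materials, $n$ activities and $r$ servers. Its data are an $m\times n$ input–output matrix $R$, a nonnegative $r\times n$ capacity consumption matrix $A$, and a nonzero vector $\lambda\in\mathbb R^m_+$ of arrival rates. Writing $e$ for the $r$-vector of ones, the static planning problem is to

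$$\text{minimize }\rho\quad\text{subject to}\quad Rx=\lambda,\quad Ax\le \rho e,\quad x\ge0. \tag{2.1}$$

ASSUMPTION 1. Problem (2.1) has exactly one optimal solution $(\rho^*,x^*)$, and it satisfies $\rho^*=1$ and $Ax^*=e$.

Number the activities so that $x_j^*>0$ precisely for $j\le b$; these are the *basic* activities. Write $A=[B\ \ N]$, where $B$ has $b$ columns, put $p=r+n-b$, and define the $p\times n$ matrix

$$K=\begin{bmatrix}B&N\\0&-I\end{bmatrix}. \tag{2.2}$$

The dual of (2.1) is to maximize $\mu\lambda$ over the following set of pairs of row vectors:

$$\mathcal D=\{(\mu,\pi):\mu R\le\pi A,\ \pi e=1,\ \pi\ge0\}. \tag{2.3}$$

On $\mathcal D$ one has $\mu\lambda=\mu Rx^*\le\pi Ax^*=1$. Thus

$$\mathcal D^*=\{(\mu,\pi)\in\mathcal D:\mu\lambda=1\} \tag{2.4}$$

is a face of $\mathcal D$. It will turn out to be nonempty, and hence to be the set of dual optima, but we do not assume this. Its extreme points $(\mu^l,\pi^l)$, $1\le l\le L^*$, are the extreme points of $\mathcal D$ at which $\mu\lambda=1$. Number them so that $\mu^1,\dots,\mu^d$ form a basis for the span of all the $\mu^l$. Harrison's canonical matrix is

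$$M=\begin{bmatrix}\mu^1\\ \vdots\\ \mu^d\end{bmatrix}. \tag{2.5}$$

(If there are no extreme points, then $d=0$ and the condition $M\delta=0$ is vacuous.) The next assumption is in force only where it is explicitly invoked.

ASSUMPTION 2. The set $\mathcal D^*$ is bounded.

We need two consequences of Assumption 1. By (2.2), $Ky\ge0$ means that $Ay\ge0$ and that $y_j\le0$ for $j>b$. Since $x_j^*>0$ for $j\le b$,

$$Ky\ge0\ \text{ implies that }\ x=x^*-y/t\ \text{ satisfies }\ x\ge0,\ Ax\le e\ \text{ for all large }t>0. \tag{2.6}$$

If also $Ry=0$, then $(1,x)$ is optimal in (2.1), so $x=x^*$. That is,

$$Ry=0\ \text{ and }\ Ky\ge0\quad\text{imply}\quad y=0. \tag{2.7}$$

**3. Reachability and communication in the balanced fluid model.** A fluid policy is a locally integrable function $\alpha:[0,\infty)\to\mathbb R^n_+$. From an initial state $q\in\mathbb R^m_+$ it generates the trajectory

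$$z(t)=q+\int_0^t\bigl(\lambda-R\alpha(s)\bigr)\,ds. \tag{3.1}$$

The policy is *feasible* if $A\alpha(t)\le e$ and $z(t)\ge0$ for all $t\geq 0$. A state $q'$ is *reachable* from $q$ if $z(t)=q'$ for some feasible policy and some $t>0$. Two states *communicate* if each is reachable from the other.

PROPOSITION 1. *Suppose that Assumption 1 holds. Let $q,q'\in\mathbb R^m_+$ and $\delta=q'-q$. The following are equivalent:*

(i) *$q'$ is reachable from $q$.*

(ii) *$Ry=\delta$ and $Ky\ge0$ for some $y\in\mathbb R^n$.*

(iii) *$\mu\delta\ge0$ for all $(\mu,\pi)\in\mathcal D^*$.*

PROOF. Given (ii), take $x$ and $t$ as in (2.6). Use the rates $x$ until time $t$ and the rates $x^*$ thereafter. Since $\lambda-Rx=\delta/t$, the trajectory runs along the segment from $q$ to $q'$, which lies in $\mathbb R^m_+$, and then stays at $q'$. Thus (ii) implies (i).

For $(\mu,\pi)\in\mathcal D^*$ and any feasible policy, $\mu(\lambda-R\alpha(s))\ge1-\pi A\alpha(s)\ge0$. Hence $\mu z(\cdot)$ is nondecreasing, and (i) implies (iii).

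Now suppose that (ii) fails. We show that (iii) fails by minimizing

$$f(y,s)=\exp(-s)+\sum_{k=1}^p\exp\bigl(-(Ky)_k\bigr)\quad\text{over}\quad V=\{(y,s)\in\mathbb R^n\times\mathbb R:Ry=s\delta\}. \tag{3.2}$$

At each nonzero point of $V$, one of the numbers $s,(Ky)_1,\dots,(Ky)_p$ is negative. Indeed, if all were nonnegative, then $s>0$ would make $y/s$ a solution of (ii), while $s=0$ would give $y=0$ by (2.7). By compactness of the unit sphere of $V$, the least of these numbers is at most $-c|(y,s)|$ for a constant $c>0$. Thus $f(y,s)\ge\exp(c|(y,s)|)$ on $V$, and the minimum is attained.

At a minimizer, $-\nabla f=(gK,\gamma)$, where $g_k=\exp(-(Ky)_k)>0$ and $\gamma=\exp(-s)>0$. This vector is orthogonal to $V$, the null space of $[R\ \ {-\delta}]$, so it lies in the row space of that matrix. Hence there is a row vector $\mu$ with

$$\mu R=gK\qquad\text{and}\qquad\mu\delta=-\gamma<0. \tag{3.3}$$

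Write $g=(\pi,\sigma)$, where $\pi$ has $r$ components, and multiply $(\mu,g,\gamma)$ by a positive constant so that $\pi e=1$. By (2.2),

$$\mu R=\pi A-(0,\sigma)\le\pi A\qquad\text{and}\qquad \mu\lambda=\mu Rx^*=\pi Ax^*=1,$$

because $x_j^*=0$ for $j>b$. So $(\mu,\pi)\in\mathcal D^*$ and $\mu\delta<0$, as required. □

Harrison's theorem is the equivalence of (i), (ii) and (iv) in the next proposition.

PROPOSITION 2. *Suppose that Assumption 1 holds. Let $q,q'\in\mathbb R^m_+$ and $\delta=q'-q$. The following are equivalent:*

(i) *$q$ and $q'$ communicate.*

(ii) *$Ry=\delta$ and $Ky=0$ for some $y\in\mathbb R^n$.*

(iii) *$\mu\delta=0$ for all $(\mu,\pi)\in\mathcal D^*$.*

*If Assumption 2 also holds, then they are equivalent to*

(iv) *$M\delta=0$.*

PROOF. Proposition 1, applied in both directions, shows that (i) and (iii) are equivalent and that (ii) implies (i). Given (i), it provides $y$ and $y'$ with $Ry=\delta=-Ry'$, $Ky\ge0$ and $Ky'\ge0$. Then $y'=-y$ by (2.7), so $Ky=0$, which is (ii).

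Clearly (iii) implies (iv). If (iii) fails and $\mathcal D^*$ is compact, choose a point of largest Euclidean norm among the points of $\mathcal D^*$ that maximize $|\mu\delta|$. It is extreme: were it the midpoint of two other points of $\mathcal D^*$, both would be maximizers and one would have larger norm. So $\mu^l\delta\ne0$ for some $l$, and (iv) fails. □

As a by-product, $\mathcal D^*$ is nonempty. To see this, take $q=\lambda$ and $q'=0$ in Proposition 1. If $Ry=-\lambda$ and $Ky\ge0$, then (2.7) applies to $y+x^*$ and gives $y=-x^*$, contradicting $Ay\ge0$. So (iii) of that proposition fails, which requires a point of $\mathcal D^*$.

**4. A basis matrix for the Brownian model.** Consider the Brownian network (1.1), with $K$ given by (2.2). The following result contains Proposition 4 of [3] under Assumption 2, and it also settles the case of unbounded $\mathcal D^*$.

PROPOSITION 3. *Suppose that Assumption 1 holds. Then $\mathcal M$ is spanned by $\{\mu:(\mu,\pi)\in\mathcal D^*\}$ and has dimension $m-b+\operatorname{rank}B$. Moreover, the following are equivalent:*

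(i) *The rows of $M$ are a basis for $\mathcal M$.*

(ii) *Statements* (i)–(iv) *of Proposition 2 are equivalent for all $q,q'\in\mathbb R^m_+$.*

(iii) *$d=m-b+\operatorname{rank}B$.*

*All three hold under Assumption 2.*

PROOF. Every $\delta\in\mathbb R^m$ is a difference of two states. So Proposition 2 identifies $\mathcal N$ with the orthogonal complement of the stated spanning set. By (2.2) the null space of $K$ has dimension $b-\operatorname{rank}B$, and by (2.7) $R$ is one-to-one on it. This gives the dimension of $\mathcal N$, and hence that of $\mathcal M$.

The rows of $M$ are independent elements of $\mathcal M$. Therefore each of (i), (ii) and (iii) says that the null space of $M$ is $\mathcal N$. The last assertion follows from Proposition 2. □

In particular, under Assumption 1 alone a workload matrix can always be assembled from dual optima, provided that one does not insist on basic ones.

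**5. Examples and the role of boundedness.** Assumption 2 holds whenever $\lambda$ is interior to the cone $\{Rx:x\ge0\}$. To see this, let $u_i$ be the $i$th unit vector and write $\lambda\pm\varepsilon u_i=Rx^\pm$ with $\varepsilon>0$ and $x^\pm\ge0$. For $(\mu,\pi)\in\mathcal D^*$,

$$1\pm\varepsilon\mu_i=\mu Rx^\pm\le\pi Ax^\pm\le\max_k\,(Ax^\pm)_k,$$

which bounds $\mu_i$ on both sides.

The interior condition is met if the basic columns of $R$ have rank $m$ (Assumption 3 of [3]), because $\lambda$ is a strictly positive combination of those columns. It is also met if $\lambda>0$ and a positive multiple of each unit vector is a column of $R$. Each example in [3] is of one of these two kinds.

Some condition beyond Assumption 1 is needed. Consider one server and two materials, with

$$\lambda=\begin{pmatrix}1\\0\end{pmatrix},\qquad R=\begin{bmatrix}1&0\\0&1\end{bmatrix},\qquad A=[1\ \ 1].$$

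Assumption 1 holds with $x^*=(1,0)$. The set $\mathcal D$ is given by $\mu_1\le1$, $\mu_2\le1$ and $\pi=1$. It has a single extreme point, and $M=(1,1)$. The states $(1,0)$ and $(0,1)$ have the same image under $M$. They do not communicate, since the content of buffer 2 can never increase.

The original proof rests on Proposition 2 of [3], which asserts that $q'$ is reachable from $q$ if and only if $\mu^l(q'-q)\ge0$ for all $l\le L^*$. Its derivation overlooks the possibility that the perturbed planning problem is infeasible. The next result shows that Assumption 2 is precisely what the assertion requires.

PROPOSITION 4. *Suppose that Assumption 1 holds. The reachability criterion just stated is valid for all $q,q'\in\mathbb R^m_+$ if and only if Assumption 2 holds.*

PROOF. Suppose that $\mathcal D^*$ is bounded. Among its points minimizing $\mu\delta$, one of largest norm is extreme, as before. So the criterion follows from Proposition 1.

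If $\mathcal D^*$ is unbounded, let $\nu$ be a limit point of $\mu/|\mu|$ along a sequence in $\mathcal D^*$ with $|\mu|\to\infty$. Then $|\nu|=1$, $\nu R\le0$ and $\nu\lambda=0$, so $\nu z(\cdot)$ is nondecreasing under every policy. Put $\delta=c\lambda-\nu^{\mathsf T}$, with $c$ so large that $\mu^l\delta=c-\mu^l\nu^{\mathsf T}\ge0$ for all $l\le L^*$. Choose states with $q'-q=\delta$. Since $\nu\delta=-1$, the state $q'$ is not reachable from $q$, and the criterion fails. □

Harrison's theorem can nevertheless hold when that criterion fails. Let $A=[1\ 1\ 1\ 1\ 1]$ and

$$\lambda=\begin{pmatrix}1\\0\\0\end{pmatrix},\qquad R=\begin{bmatrix}1&0&0&0&0\\0&1&0&4/5&2/5\\0&0&1&2/5&4/5\end{bmatrix}.$$

Assumption 1 holds with $x^*=(1,0,0,0,0)$, and $\mathcal D^*$ is unbounded. Its extreme points have $\mu=(1,1,\frac12)$, $(1,\frac56,\frac56)$ and $(1,\frac12,1)$, which are linearly independent. Thus $d=3=m-b+\operatorname{rank}B$, and Proposition 3 shows that the canonical choice is valid.

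Our last example shows that the minimization (3.2) is no detour, because Harrison's theorem contains Stiemke's as a special case. Let $S$ be a subspace of $\mathbb R^n$ containing no nonzero nonnegative vector. Take $A=I$. Let $R$ have independent rows and null space $S$, with the signs of the rows chosen so that $\lambda=Re\ge0$. Then $\lambda\neq0$, because $e\notin S$.

If $(\rho,x)$ is feasible in (2.1) with $\rho\le1$, then $e-x$ is a nonnegative element of $S$, so $x=e$ and $\rho=1$. Hence Assumption 1 holds. All activities are basic and $R$ has rank $m$, so Assumption 2 holds as well.

Here $K=I$ and $\mathcal N=\{0\}$, so the theorem says that the $\mu^l$ span $\mathbb R^m$. Also $\mu^lR=\pi^l$, since $\mu^lR\le\pi^l$ and both sides have component sum 1. The nonnegative vectors $\pi^l$ therefore span $S^\perp$. No coordinate vanishes on all of $S^\perp$, because $S$ contains no unit vector $u_i$. Thus $\sum_l\pi^l$ is a strictly positive vector orthogonal to $S$, which is Stiemke's conclusion.
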